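# The price of an encoding layer in variational quantum machine learning models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametrised quantum circuit computes a Fourier series in its input, and the accessible frequencies are the same whether the encoding gates act in parallel or in sequence. We show that for bounded observables the arrangement matters exponentially. On $N$ features, there is a model with $L+1$ encoding layers, each containing one Pauli rotation per feature, that an $L$-layer model with frequencies up to $R$ can approximate only with an observable of norm $\exp(\Omega(N/R^2))$. This holds for any number of qubits and arbitrary trainable unitaries. There is also a bounded Fourier series with frequencies in $\{-1,0,1\}^N$ that demands the same norm from models with *any* number of layers. Both bounds hold up to $R$ of order $\sqrt{N/\log N}$, and both exponents are optimal up to absolute constants. Encoding layers therefore form a strict hierarchy, and even the whole hierarchy falls exponentially short of the function class that its spectrum suggests.

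---

Much of the theory of variational quantum machine learning rests on one observation. If data enters a circuit through gates $e^{-ixH}$, the output is a Fourier series whose frequencies are fixed by the eigenvalues of the generators [1, 2]. Schuld, Sweke and Meyer [1] drew two conclusions from this. Parallel repetition of a Pauli encoding and sequential repetition, or data re-uploading [3], give the same spectrum. Moreover, a single encoding layer can realise every choice of coefficients on its spectrum. Generalisation bounds [4] and classical surrogates [5, 6] have since been obtained by replacing a model with the class of Fourier series on its spectrum.

The construction behind the second conclusion uses an observable whose norm can be exponential in the number of features. This norm sets the scale of the measurement outcomes that have to be averaged, so it cannot be free in practice. Which Fourier series remain when it is bounded? Does a further encoding layer provide anything that a larger spectrum cannot? Can enough re-uploading make up for the restriction?

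In this paper we find that one quantity answers these questions in the worst case. Let $N$ be the number of features, $R$ the largest frequency available to the model, and $r$ the number of rotations per feature in one layer of a target circuit, or the degree of a target Fourier series. The required norm is

$$
\|M\|=\exp\big(\Theta(Nr^2/R^2)\big). \tag{1}
$$

First, we show that this norm suffices, both to remove a layer from a circuit and to realise any bounded Fourier series in a single layer. Second, we show that it is necessary for going from $L+1$ layers to $L$, with constants independent of $L$. Finally, we show that it is necessary for some bounded Fourier series, however many layers are allowed. The lower bounds exclude even a weak correlation with the target.

Several lines of work are related to ours. For one feature, a single re-uploading qubit is universal with a Pauli observable [7]. For many features there are constructive approximation bounds [8], parameter counts [9], and restrictions on the coefficients or functions available to particular circuits [10–12]. The closest result is that of Jerbi et al. [13], who convert re-uploading models into single-layer models by gate teleportation and prove that additional *qubits* are unavoidable. Their hard targets are parities, which one layer computes with a Pauli observable once it has $N$ qubits. For a single unknown phase, parallel strategies are optimal under a uniform prior [14], and small adaptive advantages are known otherwise [15].

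In query complexity, separations are known between successive numbers of rounds [16–18], and between quantum algorithms and bounded polynomials [19, 20]. These concern algorithms that cannot afford to query every input bit. Here every feature is encoded many times, and on binary inputs one layer already computes every function. To our knowledge, no hierarchy of encoding layers was known in this regime, and neither lower bound in Eq. (1) was known.

Section I fixes the model. Section II gives the upper bound and the hierarchy, and Section III compares quantum models with general Fourier series. Section IV discusses practical consequences. The longer proofs are in the appendices.

## I. Quantum models with bounded observables

A quantum model with $L$ layers is a function on $\mathbb R^N$ of the form

$$
f(\boldsymbol x)=\langle0|U^\dagger(\boldsymbol x)MU(\boldsymbol x)|0\rangle,\qquad
U(\boldsymbol x)=W^{(L+1)}S_L(\boldsymbol x)W^{(L)}\cdots S_1(\boldsymbol x)W^{(1)},
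$$

with encoding blocks

$$
S_t(\boldsymbol x)=\exp\Big(-i\sum_{j=1}^N x_jH_{t,j}\Big).
$$

The Hilbert space has any finite dimension, and the trainable blocks $W^{(t)}$ are arbitrary unitaries. The Hamiltonians within one layer commute, as they do when the features act on different subsystems. They are otherwise arbitrary, so trainable input weights are included.

We call the operator norm $\|M\|$ the *gain*. The model has *degree* $R$ if

$$
\sum_{t=1}^L\big(\lambda_{\max}(H_{t,j})-\lambda_{\min}(H_{t,j})\big)\le R\qquad\text{for every }j.
$$

The left side is the largest accessible frequency in feature $j$ [1]. Shifting a Hamiltonian changes only a global phase, so we always assume

$$
\sum_t\|H_{t,j}\|\le R/2. \tag{2}
$$

A *Pauli model of width* $r$ applies $r$ parallel Pauli rotations $e^{-ix_j\sigma/2}$ for each feature in each layer. With $L$ layers it has degree $Lr$. We study two classes of targets:

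- $\mathcal Q_{L,r}$ contains the functions computed by Pauli models with $L$ layers, width $r$ and gain at most one.
- $\mathcal F_r$ contains the real Fourier series of degree $r$, meaning those with frequencies in $\{-r,\dots,r\}^N$, that are bounded by one in absolute value.

The Fourier representation says that $\mathcal Q_{L,r}\subseteq\mathcal F_{Lr}$. Throughout, $N\ge2$, and $\log$ is taken to base two.

## II. The expressivity of encoding layers

### A. One layer realises any Fourier series, at a price

We begin with a quantitative form of universality. It is useful to allow matrix-valued targets.

**Theorem 1.** *Let $r\ge1$ and $R\ge5r$ be integers, and let $S(\boldsymbol x)$ consist of $R$ parallel Pauli-$Z$ rotations per feature. There is a state $|\Gamma\rangle$ with the following property. Every Fourier series $G$ of degree $r$ with Hermitian matrix values is a partial expectation value*

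$$
G(\boldsymbol x)=\langle\Gamma|S^\dagger(\boldsymbol x)MS(\boldsymbol x)|\Gamma\rangle,\qquad
\|M\|\le e^{25Nr^2/R^2}\sup_{\boldsymbol x}\|G(\boldsymbol x)\|,
$$

*where the observable $M$ acts on the encoding qubits and on the space on which $G$ acts.*

The proof is in Appendix A. We estimate each feature with the sine state of optimal phase estimation [21], which blurs the target slightly, and undo the blur inside the observable. Inverting a positive kernel in this way is a standard technique for sum-of-squares hierarchies [22, 23].

**Corollary 1.** *For every integer $R\ge10Lr$, each function in $\mathcal Q_{L+1,r}$ is computed exactly by an $L$-layer model of degree $R$ and gain at most $e^{31Nr^2/R^2}$.*

*Proof.* Absorb the last encoding block and the last trainable block into the observable. This gives a matrix-valued series $G$ of degree $r$ and norm at most one. Keep the first $L$ layers, and realise $G$ by Theorem 1 on a separate register encoded alongside them. That register may use $R-Lr\ge9R/10$ rotations per feature. ∎

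### B. A single layer cannot imitate two

An explicit example shows why the ratio $N/R^2$ appears. Let $N$ be even, group the features into pairs $(u_j,x_j)$, and put

$$
g(\boldsymbol u,\boldsymbol x)=\operatorname{Re}\prod_{j=1}^{N/2}\big(\cos x_j+i\cos u_j\sin x_j\big). \tag{3}
$$

Two layers compute $g$ while encoding each feature once. Apply $R_x(u_j)$ to qubit $j$, and prepare a control qubit in $|+\rangle$. Then apply CNOT gates from the control to all other qubits, the rotations $R_z(x_j)$, and the same CNOT gates again. The expectation of $\sigma_x$ on the control is $\mathbb E\cos(\sum_js_jx_j)$, for independent signs $s_j$ of mean $\cos u_j$. This equals Eq. (3).

**Proposition.** *For every integer $R\ge1$ there is a distribution on which $g=\pm1$, and on which every single-layer model $f$ of degree $R$ satisfies*

$$
|\mathbb E[fg]|\le2^{-\lfloor N/(20R^2)\rfloor}\|M\|.
$$

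*Proof.* Form $K=\lfloor N/(20R^2)\rfloor$ blocks of $n=10R^2$ pairs. Choose each $u_j\in\{0,\pi\}$ uniformly, put $s_j=\cos u_j$, and choose a uniform bit $b_\tau$ for each block $\tau$. Set $x_j=\pi b_\tau s_j/n$ in block $\tau$, and $x_j=0$ outside the blocks. Then $g=(-1)^{\sum_\tau b_\tau}$.

Let $|\Gamma\rangle=W^{(1)}|0\rangle$, and let $H_j$ be the generator for $x_j$. The encoding is a unitary depending only on $\boldsymbol u$, multiplied by $\prod_\tau V_\tau^{b_\tau}$, where

$$
V_\tau=\exp\Big(-\frac{i\pi}{n}\sum_{j\in\tau}s_jH_j\Big).
$$

Averaging over $b_\tau$ with the sign $(-1)^{b_\tau}$ applies the map

$$
X\mapsto\tfrac12(X-V_\tau XV_\tau^\dagger)=\tfrac12(1-V_\tau)X+\tfrac12V_\tau X(1-V_\tau)^\dagger .
$$

Write $a_I=\|\prod_{\tau\in I}(1-V_\tau)|\Gamma\rangle\|$ for a set $I$ of blocks. Expanding the product of these maps gives

$$
|\mathbb E[fg]|\le\|M\|\,2^{-K}\sum_I\mathbb E[a_Ia_{I^c}].
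$$

On a joint eigenvector of the $H_j$, the numbers $|1-V_\tau|^2$ are independent. By Eq. (2), each has mean at most $\pi^2R^2/(4n)<1/4$. Hence $\mathbb Ea_I^2\le4^{-|I|}$, and Cauchy–Schwarz bounds each of the $2^K$ terms by $2^{-K}$. ∎

### C. Every further layer has the same price

In this example the first layer tells the second in which direction to look. To continue, each layer must discover a new direction that a much wider circuit could not have found earlier. Our main result shows that this is possible with only a constant loss in the exponent.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $N$, $L$ and $r$ there is a function $g\in\mathcal Q_{L+1,r}$ such that, for every $R$ with*

$$
Lr\le R\le c\,r\sqrt{N/\log N},
$$

*there is a distribution $\mu$ on which $g=\pm1$, and on which every $L$-layer model $f$ of degree $R$ satisfies*

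$$
|\mathbb E_\mu[fg]|\le e^{-cNr^2/R^2}\|M\|. \tag{4}
$$

*The model for $g$ measures $\sigma_z$ on one qubit, and its trainable blocks have size polynomial in $N$ and $r$.*

For example, take $r=1$ and fix $L$. A competitor with one layer fewer and frequencies up to $N^{0.49}$ still needs gain $\exp(\Omega(N^{0.02}))$. The range of $L$ is also nearly optimal: once $L\ge\sqrt N$, Corollary 1 removes a layer at degree $10Lr$ and gain at most $e^{0.31}$.

We sketch the proof, which is given in Appendices B and C. A table of $n\approx R^2/r^2$ bits is stored in the Hadamard transform of $n$ features. One layer of width $r$ can read any one chosen entry exactly, whereas a circuit of degree $R$ can examine only a small fraction of the entries. There are $K\approx N/n$ such tables. Each layer of the target reads one entry from every table, and the resulting $K$ bits determine the next $K$ addresses. The label is the parity of the last $K$ bits. We show by induction that, up to an amplitude $2^{-\Omega(K)}$, the competitor's state has low degree in the bits that lie one step ahead of it.

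Following pointers is the standard way to separate rounds [17, 18, 24]. Our bookkeeping is a form of Zhandry's recording technique [25], and the addresses form a list-recoverable code, a tool used against quantum queries in Ref. [26].

The distribution $\mu$ is tailored to the construction. At the cost of polylogarithmic factors in width and degree, a superpolynomial separation also holds in the $L_2$ norm used for universality in Ref. [1]. We normalise this norm by the volume of $[0,2\pi]^N$.

**Corollary 2.** *Fix $L$ and let $N$ be sufficiently large. There is a function $g\in\mathcal Q_{L+1,r}$, with $r=O(L^2\log^4N)$, such that $\|f-g\|_2\ge0.9$ for every $2\pi$-periodic $L$-layer model $f$ of degree $c\sqrt N/\log N$ and gain at most $N^{(\log N)/5}$.*

Such models do barely better than the zero function.

## III. Quantum models do not exhaust their spectrum

Since each layer adds expressive power, one might expect the hierarchy to fill the class of bounded Fourier series eventually. In the worst case, however, unlimited re-uploading improves the exponent of Theorem 1 by at most a constant factor.

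**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $N$ and $r$ there is a function $g\in\mathcal F_r$ such that, for every $R$ with*

$$
r\le R\le c\,r\sqrt{N/\log N},
$$

*there is a distribution $\mu$ on which $|g|\ge0.9$, and on which every model $f$ of degree $R$, with any number of layers, satisfies*

$$
|\mathbb E_\mu[f\operatorname{sgn}g]|\le e^{-cNr^2/R^2}\|M\|. \tag{5}
$$

The proof is in Appendix D and uses the same tables. The target counts satisfied constraints, each of which involves one entry from every table. This keeps its degree low. Random right-hand sides prevent too many constraints from holding at once, which keeps it bounded. This device, and the planting of constraints along shifted rows, come from Ambainis and Belovs [20]. Their bound of $\tilde\Omega(m^{1/3})$ queries on $m$ bits is too weak for Eq. (5), which requires exponentially small bias against a linear budget. We obtain this by using cosets of a code as constraints and following the circuit one gate at a time.

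We can now state Eq. (1) precisely. Let $B_{L,R}(\mathcal C)$ be the infimum of the gains with which $L$-layer models of degree $R$ can approximate every member of a class $\mathcal C$ to uniform error $1/2$. Such an approximation has correlation at least $0.4$ with the labels in Theorems 2 and 3. Combining these theorems with Theorem 1 and Corollary 1, we obtain, for integers $R\le c\,r\sqrt{N/\log N}$,

$$
\begin{aligned}
\log B_{L,R}(\mathcal Q_{L+1,r})&=\Theta(Nr^2/R^2)&&\text{if }R\ge10Lr,\\
\log B_{L,R}(\mathcal F_r)&=\Theta(Nr^2/R^2)&&\text{if }R\ge5r,\text{ for every }L\ge1.
\end{aligned}
$$

The implied constants are absolute. The same formulas hold for exact realisation, because the upper bounds are exact.

## IV. Practical implications for quantum machine learning

### A. Measurement cost and classical processing

The large eigenvalues required by our theorems cannot be confined to outcomes too rare to matter. Write Eq. (4) or (5) as a bound $\delta\|M\|$, and let $V$ be the second moment of the measurement outcome, averaged over $\mu$. Replacing all eigenvalues of modulus greater than $b$ by zero changes the correlation by at most $V/b$. The correlation is therefore at most

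$$
\min_{b>0}\,(\delta b+V/b)=2\sqrt{\delta V}.
$$

A correlation of $0.4$ forces $V\ge0.04/\delta$. For a model with bounded output, the variance of a single run is thus exponentially large.

Nonlinear processing of many runs avoids this cost only by raising the degree. Indeed, $s$ independent runs, followed by any rule that outputs a label, form a model with the same number of layers, degree $sR$ and gain one. Our bounds apply to that model.

The degree measures total evolution time, which can differ from the number of gates. Rescaled inputs reach degree $R$ with $O(\log R)$ gates per feature [27]. Nonlinear pre-processing, such as writing the features in binary, changes the inputs and lies outside our bounds.

### B. Practical insights

*1.* Equal spectra do not imply comparable function classes. The classes $\mathcal Q_{2,1}$ and $\mathcal Q_{1,2}$ share a spectrum, but the second must be rescaled by $2^{\Omega(N)}$ to approximate the first.

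*2.* Enlarging the spectrum by a factor of order $\sqrt N$ always suffices. With $R\ge5r\sqrt N$, one layer realises all of $\mathcal F_r$ with gain at most $e$. No architecture can improve this degree by more than a factor $O(\sqrt{\log N})$ at constant gain.

*3.* A kernel method built on an $L$-layer feature map outputs an $L$-layer model, and the norm of its weight vector is the Hilbert–Schmidt norm of $M$. This is at least $\|M\|$. Such methods therefore have exponentially small margin on the task of Theorem 2, which one further layer solves in a single run.

## V. Conclusion

We have determined, up to constants in the exponent, the observable norm needed to remove one encoding layer and the norm needed to realise an arbitrary bounded Fourier series. The two follow the same law. The spectrum describes which functions a quantum model can express up to scale, but in high dimension this scale can be exponential, and it depends on the number of layers.

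Several questions remain. First, our bounds leave a window between $r\sqrt{N/\log N}$ and $r\sqrt N$, which the explicit example closes only for single-layer models. Second, Theorems 2 and 3 are asymptotic worst-case statements. Their targets involve random choices, and our constant $c$ is extremely small. It would be useful to have examples as simple as Eq. (3) at every level. Finally, we do not know the sharp cost of passing from $L'$ to $L$ layers when both $L$ and $L'-L$ are large.

## Appendix A: Proof of Theorem 1

For one feature, write $|k\rangle=|1^k0^{R-k}\rangle$ for $0\le k\le R$. Up to a global phase, the encoding multiplies $|k\rangle$ by $e^{ikx}$. Define

$$
|\gamma\rangle=\sum_k\gamma_k|k\rangle,\qquad
\gamma_k=\sqrt{\frac2{R+2}}\,\sin\frac{\pi(k+1)}{R+2},\qquad
|\theta\rangle=\sum_ke^{ik\theta}|k\rangle .
$$

The operator $\int_{-\pi}^{\pi}|\theta\rangle\langle\theta|\,d\theta/2\pi$ is the projector onto the span of the $|k\rangle$. The function $\kappa(\theta)=|\langle\theta|\gamma\rangle|^2/2\pi$ is an even probability density on $[-\pi,\pi]$, and

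$$
\int\kappa(\theta)\cos\theta\,d\theta=\sum_{k=0}^{R-1}\gamma_k\gamma_{k+1}=\cos\frac\pi{R+2}.
$$

Since $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$ on this interval, the second moment of $\kappa$ is at most $\pi^4/(4R^2)$.

Let $T_j$ denote convolution with $\kappa$ in feature $j$. It acts on the real space of Hermitian-valued Fourier series of degree $r$, with norm $\|G\|_\infty=\sup_{\boldsymbol x}\|G(\boldsymbol x)\|$. Bernstein's inequality states that $\|p'\|_\infty\le r\|p\|_\infty$ for a trigonometric polynomial $p$ of degree $r$. Applying it twice to $\langle\phi|G|\phi\rangle$, for unit vectors $\phi$, gives $\|\partial_j^2G\|_\infty\le r^2\|G\|_\infty$. As $\kappa$ is even, Taylor's formula yields

$$
\|1-T_j\|\le\eta:=\frac{\pi^4r^2}{8R^2}<\frac12 .
$$

Thus $T_j$ is invertible, and $\|T_j^{-1}\|\le(1-\eta)^{-1}\le e^{2\eta}\le e^{25r^2/R^2}$.

Put $\tilde G=T_1^{-1}\cdots T_N^{-1}G$, $|\Gamma\rangle=|\gamma\rangle^{\otimes N}$ and $|\boldsymbol\theta\rangle=\bigotimes_j|\theta_j\rangle$, and define

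$$
M=\int\tilde G(\boldsymbol\theta)\otimes|\boldsymbol\theta\rangle\langle\boldsymbol\theta|\,\frac{d\boldsymbol\theta}{(2\pi)^N}.
$$

Then $-\|\tilde G\|_\infty\le M\le\|\tilde G\|_\infty$, which gives the norm bound. The partial expectation of $M$ in $S(\boldsymbol x)|\Gamma\rangle$ is $(T_1\cdots T_N\tilde G)(\boldsymbol x)=G(\boldsymbol x)$. ∎

## Appendix B: Hiding tables in real features

It suffices to prove Theorems 2 and 3 for $r=1$ and real $R\ge1$. For general $r$ we use the target $g(r\boldsymbol x)$. A rotation by $rx_j$ can be implemented by $r$ parallel rotations between CNOT gates, and if $f$ has degree $R$, then $f(\boldsymbol x/r)$ has degree $R/r$.

**Parameters.** Fix $\varepsilon=2^{-12}$, and define $\rho>0$ by $(2\rho)^\varepsilon=1/16$. The binary entropy of $4\varepsilon$ is less than $1/64$, so

$$
\sum_{i\le4\varepsilon K}\binom Ki<2^{K/64}. \tag{B1}
$$

Let $N_0$ be the largest power of two not exceeding $N/2$. Call a factorisation $N_0=nK$ *admissible for* $R$ if

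$$
n\ge100R^2/\rho^2,\qquad K\ge2^{12}\log N. \tag{B2}
$$

In that case $q=\varepsilon K$ is a positive integer and $N\le2^{K/4096}$.

Given $1\le R\le c\sqrt{N/\log N}$, take the smallest power of two $n\ge100R^2/\rho^2$. Then

$$
K=N_0/n\ge\frac{\rho^2N}{800R^2},
$$

and the factorisation is admissible if $c$ is small enough. It therefore suffices to prove correlation bounds $2^{-\Omega(K)}\|M\|$ for admissible factorisations.

**Tables.** Divide $N_0$ of the features into $K$ blocks of size $n$. The other features form a *header*, which stores bits as values $0$ or $\pi$. Its first $\lceil\log N\rceil$ features specify $n$.

Let $h$ be an $n\times n$ Hadamard matrix, so that $h_{aj}=\pm1$ and $hh^{\mathsf T}=nI$. We encode bits $y_{\tau,a}$, with $1\le\tau\le K$ and $0\le a<n$, by

$$
x_{\tau,j}=\frac\pi n\sum_ah_{aj}\,y_{\tau,a}. \tag{B3}
$$

We call $(\tau,a)$ an *entry* of table $\tau$. On these inputs $|x_{\tau,j}|\le\pi$, and

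$$
\theta_{\tau,a}(\boldsymbol x):=\sum_jh_{aj}\,x_{\tau,j}=\pi y_{\tau,a}. \tag{B4}
$$

A vector-valued function of bits has a Walsh expansion

$$
\phi(y)=\sum_D\hat\phi(D)\chi_D(y),\qquad\chi_D(y)=\prod_{e\in D}(-1)^{y_e}.
$$

Unless stated otherwise, its norm refers to uniform bits: $\|\phi\|_2^2=\mathbb E_y\|\phi(y)\|^2=\sum_D\|\hat\phi(D)\|^2$. Let $\Pi$ be the projector onto the characters with $|D|>\rho N_0$.

**Lemma 1.** *Assume Eq. (B2). Let $\psi$ be the state of a model of degree $R$, with any number of layers. Fix the header and any subset of the entries. As a function of the remaining entries, $\psi$ satisfies $\|\Pi\psi\|_2\le2^{-K}$.*

*Proof.* Put $z_e=(-1)^{y_e}$ on free entries and $z_e=0$ on fixed ones. In block $\tau$, the input is a real constant vector minus $\frac\pi{2n}h^{\mathsf T}z_\tau$. Moreover,

$$
\|h^{\mathsf T}z_\tau\|_{\ell_1}\le\sqrt n\,\|h^{\mathsf T}z_\tau\|_{\ell_2}\le n^{3/2}.
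$$

Replace $z$ by $\zeta z$ with $\zeta\in\mathbb C$. The state becomes an entire function of $\zeta$. Each encoding block has norm at most $\exp(\sum_j|\operatorname{Im}x_j|\,\|H_{t,j}\|)$. With $d=\rho N_0$, Eqs. (2) and (B2) give

$$
\|\psi(\zeta z)\|\le\exp\big(\tfrac\pi4|\zeta|RK\sqrt n\big)\le e^{|\zeta|d/10}.
$$

The coefficient of $\zeta^k$ is a polynomial of degree at most $k$ in $z$. Cauchy's estimate on $|\zeta|=4$ bounds its norm by $e^{0.4d}4^{-k}$. At $\zeta=1$ the terms with $k\le d$ are annihilated by $\Pi$. The others sum to a vector of norm at most $\frac43(e^{0.4}/4)^d\le2^{-d}\le2^{-K}$, since $d\ge K\ge1$. ∎

The same proof allows any real offset in Eq. (B3), and a different Hadamard matrix in each block.

**Lemma 2.** *Assume Eq. (B2). There is a map $p:\{0,1\}^K\to\{0,\dots,n/2-1\}^K$, computed by a circuit of size polynomial in $N$, with the following property. Identify $p(v)$ with the set of entries $(\tau,p_\tau(v))$. For every set $D$ of at most $\rho N_0$ entries, fewer than $N_0$ strings $v$ satisfy $|D\cap p(v)|\ge q$.*

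*Proof.* Identify the range of $p$ with the field of $(n/2)^K$ elements, and embed $\{0,1\}^K$ in it. Let $p$ be a uniformly random polynomial of degree less than $N_0$. Its values are uniform and $N_0$-wise independent, and it has a circuit of polynomial size.

Fix $D$ and $v$. The variable $X=|D\cap p(v)|$ is a sum of independent indicators with total mean at most $2\rho K$. Hence $\mathbb E(2\rho)^{-X}\le e^K$, and

$$
\Pr[X\ge q]\le e^K(2\rho)^{\varepsilon K}\le4^{-K}.
$$

The probability that this event occurs for at least $N_0$ strings is at most $(2^K4^{-K})^{N_0}=2^{-KN_0}$. A union bound over the at most $2^{N_0}$ sets $D$ completes the proof. ∎

## Appendix C: Proof of the hierarchy theorem

Fix a factorisation that is admissible for $R$, and assume $L\le n/2$. This holds in Theorem 2 because $L\le R$.

**The task.** Reserve a set $P_0$ of $K$ further header positions, holding a string $v_0$. For $t=1,\dots,L$, define a set $P_t$ containing one entry from each table, as follows. In table $\tau$, list the entries outside $P_1\cup\dots\cup P_{t-1}$ in increasing order, and take the one of rank $p_\tau(v_{t-1})$, counting from zero. Let $v_t\in\{0,1\}^K$ be the bits stored at $P_t$.

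The label is $\ell=(-1)^{\sum_\tau v_{L,\tau}}$. The distribution $\mu$ writes $n$ in the header, chooses $v_0$ and all entries independently and uniformly, and sets unused features to zero.

**The target model.** Use one data qubit per feature, with a rotation $e^{-ix_j\sigma_z/2}$ in every layer, and additional work qubits. An unused data qubit stays in $|0\rangle$ and contributes a global phase. The first layer reads the header using qubits in $|+\rangle$.

To read entry $(\tau,a)$, prepare the data qubits of block $\tau$ in the state

$$
\big(|h_a\rangle+|{-h_a}\rangle\big)/\sqrt2,
$$

where $|\pm h_a\rangle$ is the basis state with $\sigma_z$ eigenvalues $\pm h_{aj}$. One layer produces the relative phase $\theta_{\tau,a}(\boldsymbol x)$. Undoing the preparation leaves one qubit that equals $1$ with probability $(1-\cos\theta_{\tau,a})/2$, and we move it to the work register. By Eq. (B4), it equals $y_{\tau,a}$ with certainty under $\mu$.

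All tables can be read in the same layer, so layer $t+1$ obtains $v_t$. The trainable blocks compute the addresses reversibly, controlled on the header value $n$, and finally write the parity onto the measured qubit. They have polynomial size. For header values that never occur above, they do nothing. This defines a single function $g\in\mathcal Q_{L+1,1}$ that equals $\ell$ under each of the distributions $\mu$.

**The lower bound.** Consider an $L$-layer model of degree $R$. Regard its successive states

$$
\psi_0=W^{(1)}|0\rangle,\qquad\psi_{t+1}=W^{(t+2)}S_{t+1}\psi_t
$$

as functions of the uniform bits $(v_0,y)$.

The values of the history $(v_0,\dots,v_{t-1})$ partition the Boolean cube into subcubes. On each subcube, the bits at $P_0,\dots,P_{t-1}$ are fixed, all other bits are free, and the set $P_t$ is determined. Define an orthogonal projector $A_t$ by retaining, on each subcube, the characters $\chi_D$ with $|D\cap P_t|\ge q$. Put

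$$
\delta_t=\|A_t\psi_t\|_2 .
$$

Since $\psi_0$ is constant, $\delta_0=0$. Trainable blocks commute with these projectors, and encoding blocks preserve the norm. Therefore, for $t<L$,

$$
\delta_{t+1}\le\delta_t+\|A_{t+1}S_{t+1}(1-A_t)\psi_t\|_2 . \tag{C1}
$$

We bound the last term on each subcube of fixed $(v_0,\dots,v_{t-1})$. Write its free bits as $(v,w)$, where $v=v_t$. All bits of $w$ are table entries. The input is affine in $(v,w)$ and the generators in one layer commute, so

$$
S_{t+1}=S'(v)S''(w)
$$

with unitary factors. Expand $\psi_t(v,w)=\sum_{I\subseteq P_t}\chi_I(v)\phi_I(w)$, and set $\xi_I(w)=S''(w)\phi_I(w)$. Parseval's identity in $v$ gives

$$
\sum_I\|\xi_I\|_2^2=1,\qquad
\sum_I\|\Pi\xi_I\|_2^2=\mathbb E_v\|\Pi S''\psi_t(v,\cdot)\|_2^2\le4^{-K}. \tag{C2}
$$

For the inequality, fix $v$. Then $S''\psi_t(v,\cdot)$ differs from $\psi_{t+1}(v,\cdot)$ by a constant unitary, and Lemma 1 applies.

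For fixed $v$, the projector $A_{t+1}$ acts on functions of $w$ as the projector $B_v$ onto characters with $|D\cap P_{t+1}|\ge q$. It commutes with $S'(v)$. The ranking of the unvisited entries is an injection that does not depend on $v$. We can thus apply Lemma 2 to the ranks of the elements of $D$. It shows that a character with $|D|\le\rho N_0$ is retained by $B_v$ for fewer than $N_0$ values of $v$. Hence every function $\xi$ of $w$ alone satisfies

$$
\mathbb E_v\|B_v\xi\|_2^2\le N_02^{-K}\|\xi\|_2^2+\|\Pi\xi\|_2^2 . \tag{C3}
$$

On our subcube, the square of the last term in Eq. (C1) is

$$
\begin{aligned}
\mathbb E_v\Big\|\sum_{|I|<q}\chi_I(v)B_v\xi_I\Big\|_2^2
&\le2^{K/64}\sum_I\mathbb E_v\|B_v\xi_I\|_2^2\\
&\le2^{K/64}\big(N_02^{-K}+4^{-K}\big)\le N\,2^{-63K/64}.
\end{aligned}
$$

The first step uses Cauchy–Schwarz and Eq. (B1), and the second uses Eqs. (C2) and (C3). Averaging over the subcubes and summing Eq. (C1) gives

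$$
2\delta_L\le2L\sqrt N\,2^{-63K/128}\le2^{-K/4},
$$

because $2L\le N\le2^{K/4096}$.

Finally, put $\alpha=(1-A_L)\psi_L$. On each subcube of fixed $(v_0,\dots,v_{L-1})$, the function $\langle\alpha|M|\alpha\rangle$ has degree less than $2q<K$ in $v_L$. It is therefore orthogonal to the parity $\ell$. Since $\|\alpha\|_2\le1$,

$$
|\mathbb E_\mu[f\ell]|\le\mathbb E_\mu\big|\langle\psi_L|M|\psi_L\rangle-\langle\alpha|M|\alpha\rangle\big|
\le2\delta_L\|M\|\le2^{-K/4}\|M\|. \tag{C4}
$$

This proves Theorem 2. ∎

**Proof of Corollary 2.** Let $K$ be the power of two in $[\log^2N,\,2\log^2N)$. For large $N$ and small $c$, the factorisation is admissible for $R=c\sqrt N/\log N$, and $L\le n/2$. We now build $n$ into the circuit.

Associate with each entry the angle $\theta_{\tau,a}(\boldsymbol x)$, and with each position of $P_0$ the feature itself. For uniform $\boldsymbol x$, these angles are independent and uniform modulo $2\pi$, because $h$ is a nonsingular integer matrix. Let $b(\boldsymbol x)$ be the string that records which angles have negative cosine, and let $\ell(\boldsymbol x)$ be the label of this string.

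Write $\boldsymbol x(b)$ for the encoding of a string $b=(v_0,y)$. Choose $\boldsymbol x^\circ$ and $b$ independently and uniformly, and set

$$
\boldsymbol x=\boldsymbol x^\circ+\boldsymbol x\big(b\oplus b(\boldsymbol x^\circ)\big).
$$

This point is uniform modulo $2\pi$, and $b(\boldsymbol x)=b$ almost surely. For fixed $\boldsymbol x^\circ$, it is affine in $b$. On the tables it differs from Eq. (B3) only by an offset and by the signs of rows of $h$. Lemma 1 and the proof of Eq. (C4) therefore still apply. For periodic $f$ with the stated gain,

$$
\|f-\ell\|_2\ge1-|\mathbb E[f\ell]|\ge1-2^{-K/4}N^{(\log N)/5}=1-o(1).
$$

Let $g$ be the target model in which every reading is repeated an odd number $r$ of times in parallel and decided by majority. By Hoeffding's inequality, a reading at angle $\theta$ fails with probability at most $e^{-r\cos^2\theta/2}$. Its average over $\theta$ is $O(r^{-1/2})$. Each of the $K(L+1)$ angles on the true path is uniform, because its address depends only on angles read earlier.

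The average probability of a wrong label is thus $O(KL/\sqrt r)$, and $\|g-\ell\|_2^2$ is at most four times this probability. A suitable $r=O(K^2L^2)$ gives $\|g-\ell\|_2\le0.05$. The triangle inequality finishes the proof. ∎

## Appendix D: Proof of Theorem 3

Fix a factorisation that is admissible for $R$, and put $k=K/64$.

**A code.** There is a subspace $C\subseteq\mathbb F_2^K$ of dimension at most $k$ such that every nonzero vector in $C^\perp$ has weight greater than $4q$. To see this, let $C$ be spanned by $k$ random vectors. A fixed nonzero vector lies in $C^\perp$ with probability $2^{-k}$, and Eq. (B1) permits a union bound.

**The constraints.** Choose a set $\mathcal V\subseteq\{0,1\}^K$ of size $2^k$. For $v\in\mathcal V$ and $0\le i<n$, define the *row*

$$
P_{v,i}=\{(\tau,\;p_\tau(v)+i\bmod n):1\le\tau\le K\}.
$$

For fixed $v$, the $n$ rows partition the entries, and each row meets each table once. To each row attach the constraint

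$$
y|_{P_{v,i}}\in b_{v,i}+C,
$$

with $b_{v,i}\in\mathbb F_2^K$. There are $n2^k\le2^{2k}$ constraints. Let $Z(y)$ count those that hold.

Choose the $b_{v,i}$ independently and uniformly. A fixed $y$ satisfies each constraint independently with probability at most $2^{k-K}$. Therefore

$$
\Pr[Z(y)\ge s]\le2^{(3k-K)s}=2^{-61Ks/64}.
$$

For an integer $s>64n/61$ this is less than $2^{-nK}$. By a union bound over $y$, we can fix the $b_{v,i}$ so that

$$
0\le Z(y)\le64n/61\qquad\text{for all }y. \tag{D1}
$$

**The target.** Extend $Z$ multilinearly to $[0,1]^{N_0}$, where Eq. (D1) still holds. Substitute $y_{\tau,a}=(1-\cos\theta_{\tau,a}(\boldsymbol x))/2$, and put

$$
g_n=\frac{61}{32n}Z-1 .
$$

Then $|g_n|\le1$ on all of $\mathbb R^N$. Every monomial of $Z$ contains at most one entry from each table, and $\cos\theta_{\tau,a}$ has degree one in each feature of block $\tau$. Hence $g_n\in\mathcal F_1$.

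To obtain one target for all $R$, let $w_n$ be the product of factors $(1\pm\cos x_j)/2$ that indicates the header value $n$. These weights are nonnegative and sum to at most one. Thus $g=\sum_nw_ng_n$ belongs to $\mathcal F_1$, where the sum runs over the factorisations admissible for $R=1$.

**The distribution.** Write $n$ in the header and encode $y$ by Eq. (B3). Let $\mu_v$ be uniform on the strings $y$ that satisfy all $n$ constraints belonging to $v$. Let $\mu_+$ be the average of the $\mu_v$ over $\mathcal V$. Under $\mu_+$ we have $Z\ge n$, so $g\ge29/32>0.9$.

Let $\mu_-$ be the uniform distribution conditioned on $Z=0$, so that $g=-1$. The excluded event has probability at most $2^{3k-K}\le2^{-K/2}$. We take $\mu=(\mu_++\mu_-)/2$.

**Functions of small load.** Fix $v$. Define the *load* of a set $D$ of entries as $\max_i|D\cap P_{v,i}|$. Let $Q_v$ project onto the characters of load at most $q$, and $Q'_v$ onto those of load at most $q-1$.

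Under $\mu_v$, the rows are independent and uniform on cosets of $C$. Every nontrivial character of load at most $4q$ therefore has mean zero. Since $2(q+1)\le4q$, we conclude that

$$
\mathbb E_{\mu_v}\langle\phi|O|\phi\rangle=\mathbb E_{\rm unif}\langle\phi|O|\phi\rangle \tag{D2}
$$

for every constant operator $O$ and every function $\phi$ whose characters have load at most $q+1$. In particular, the norm $\|\phi\|_{\mu_v}$ in $L_2(\mu_v)$ then equals $\|\phi\|_2$.

**Following the circuit.** Consider a model of degree $R$. Split its encoding blocks into single-feature gates, and absorb the gates of the fixed header into the trainable blocks. The successive states then have the form

$$
\psi_t=W_tE_t\psi_{t-1},\qquad E_t=e^{-ix_{j_t}H_t},\qquad1\le t\le J,
$$

where $\psi_0$ and the unitaries $W_t$ are constant. We have $\sum_t\|H_t\|\le N_0R/2$, and $\|E_t-1\|\le\pi\|H_t\|$ on all encoded inputs.

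Suppose that $|D|\le\rho N_0$. Applying Lemma 2 to the $n$ cyclic shifts of $D$ shows that its load is at least $q$ for at most $nN_0$ strings $v$. Together with Lemma 1, this gives, for every $t$ and uniform $v\in\mathcal V$,

$$
\mathbb E_v\|(1-Q'_v)\psi_t\|_2^2\le nN_02^{-k}+4^{-K}\le\eta^2,\qquad\eta:=N2^{-K/128}. \tag{D3}
$$

This estimate concerns uniform $y$, and we now transfer it to $\mu_v$.

The gate $E_t$ depends on only one table. Multiplying by it therefore changes the load of a character by at most one. It follows that the commutator $[E_t,Q_v]$ annihilates the range of $Q'_v$, and that its own range consists of functions of load at most $q+1$. By Eq. (D2),

$$
\begin{aligned}
\|[E_t,Q_v]\psi_{t-1}\|_{\mu_v}
&=\|[E_t-1,Q_v](1-Q'_v)\psi_{t-1}\|_2\\
&\le2\pi\|H_t\|\,\|(1-Q'_v)\psi_{t-1}\|_2 .
\end{aligned} \tag{D4}
$$

Next, use the identity

$$
(1-Q_v)\psi_t=W_t\big(E_t(1-Q_v)\psi_{t-1}+[E_t,Q_v]\psi_{t-1}\big).
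$$

Both $W_t$ and $E_t$ are unitary at every input, so they preserve $\|\cdot\|_{\mu_v}$. Also $(1-Q_v)\psi_0=0$. Summing over $t$, and using Eqs. (D3) and (D4), we obtain

$$
\mathbb E_v\|(1-Q_v)\psi_J\|_{\mu_v}\le\pi N_0R\,\eta . \tag{D5}
$$

This bound does not depend on the number of gates or layers.

**The correlation.** Put $\alpha_v=Q_v\psi_J$. By Eq. (D2), the function $\langle\alpha_v|M|\alpha_v\rangle$ has the same mean under $\mu_v$ as under the uniform distribution, and $\alpha_v$ has norm at most one under both. Consequently,

$$
|\mathbb E_{\mu_v}f-\mathbb E_{\rm unif}f|
\le2\|M\|\big(\|(1-Q_v)\psi_J\|_{\mu_v}+\|(1-Q_v)\psi_J\|_2\big).
$$

Average over $v$ and apply Eqs. (D3) and (D5). By Eq. (B2), we have $2(\pi N_0R+1)\le N^2$ and $N\le2^{K/4096}$. Therefore

$$
|\mathbb E_{\mu_+}f-\mathbb E_{\rm unif}f|\le N^32^{-K/128}\|M\|\le2^{-K/256}\|M\| .
$$

Replacing the uniform distribution by $\mu_-$ changes the mean of $f$ by at most $2\cdot2^{-K/2}\|M\|$. Hence

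$$
|\mathbb E_\mu[f\operatorname{sgn}g]|=\tfrac12\,|\mathbb E_{\mu_+}f-\mathbb E_{\mu_-}f|\le2^{-K/256}\|M\| .
$$

With the choice of $K$ in Appendix B, this proves Theorem 3. ∎
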